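# On the size of the medial axis of a union of balls and of the r-convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-in estimators of the λ-medial axis and of the inner parallel body are built on a union of $n$ congruent balls centered at the data, or on the $r$-convex hull of the data. We determine how large the medial axis estimators can be. For every fixed $d\ge3$ their worst-case size in $\mathbb R^d$ has exact order $n^{\lceil d/2\rceil^2}$. In particular, the medial axis of a union of $n$ balls in $\mathbb R^3$ can have order $n^4$ vertices, and no more. The lower bound holds for congruent balls in general position, and for the λ-medial axis with any prescribed λ. A variant of the construction gives $r$-convex hulls in $\mathbb R^3$ with order $n^3$ vertices; for these our upper bound is only $O(n^4)$.

Random data behave very differently. Suppose that the sampling density is bounded above and away from zero on a compact support satisfying a two-sided rolling condition, and that $r$ lies between a large multiple of $(\log n/n)^{1/d}$ and half the rolling radius. Then the medial axis of the union of balls has, almost surely for large $n$, size $(n/r)^{(d-1)/(d+1)}$ up to logarithmic factors.

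*AMS subject classifications:* 62G05, 52C45, 60D05, 68U05.

*Keywords:* Set estimation; medial axis; $r$-convexity; Devroye–Wise estimator; combinatorial complexity.

## 1. Introduction

*The problem and its background. Outline of the paper.*

Cuevas, Llop and Pateiro-López [12] estimate the λ-medial axis [10] and the inner parallel body of a set $C$ by those of a set estimator: either the union of balls of Devroye and Wise [14] or the $r$-convex hull of the sample. Much of the appeal of this proposal is that the estimators can be computed exactly, and [12] gives algorithms which do so in the plane. Accuracy and stability have since been studied in all dimensions; see [1,17]. Exact computation outside the plane depends on a more basic question: how many pieces does the output have?

By the results of Attali and Montanvert [6] and Amenta and Kolluri [2], the medial axis of a union of balls is essentially a part of the Voronoi diagram of the corners of the union; see the survey [4]. Put $m=\lceil d/2\rceil$. A union of $n$ balls has $O(n^m)$ corners, and the Voronoi diagram of $N$ points has $O(N^m)$ faces. This gives the bound $O(n^{m^2})$, which is $O(n^4)$ in $\mathbb R^3$.

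The bound looks wasteful, since it treats $n^m$ corners that depend on only $O(n)$ parameters as if they were free points. Each of its two steps is sharp by itself; for congruent balls see Brönnimann and Devillers [9] and Edelsbrunner and Pach [15]. However, we know of no published lower bound for the medial axis that exceeds the size $n^m$ of the union.

Our main result, Theorem 1 in Section 2, is that $n^{m^2}$ is the true order for every $d\ge3$. This remains so for congruent balls, for the $r$-convex hull, and after pruning at any given level λ. The difficulty lies in the odd dimensions, starting with $d=3$. Theorem 2 gives a cubic lower bound in $\mathbb R^3$ for the $r$-convex hull itself and for its inner parallel bodies.

Section 3 deals with random samples from a set with a smooth boundary. Under the assumptions stated in the abstract, Theorem 3 finds the size of the medial axis estimators up to logarithmic factors. It is sublinear in every dimension, and no genericity condition on the set is needed. By comparison, the Delaunay triangulation of $N$ evenly spread points on a smooth surface has size $O(N\log N)$ if the surface is generic [5], but can have size $N^{3/2}$ otherwise [16]. The expected number of vertices of the planar $r$-convex hull was studied in [18]. Section 4 collects the consequences for computation.

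*Definitions and notation.*

We write $B(x,a)$ for the closed ball and $B^\circ(x,a)$ for the open ball. The *medial axis* $M(A)$ of a bounded set $A$ consists of the points of $A$ with more than one closest point in $\partial A$. The *λ-medial axis* $M_\lambda(A)$ keeps those whose closest points fit in no ball of radius less than λ. The *inner parallel body* is $I_\lambda(A)=\{x\in A:d(x,\partial A)\ge\lambda\}$.

Given $X_1,\dots,X_n\in\mathbb R^d$ and $r>0$, put
$$U=\bigcup_i B^\circ(X_i,r),\qquad K=\mathbb R^d\setminus U,\qquad R(x)=d(x,K).$$
For $x\in U$, let $\Gamma(x)$ be the set of points of $K$ closest to $x$. We call them the *contacts* of $x$.

A *cell* of $M(U)$ is a maximal subset on which Γ is constant, and the *size* of a subset of $M(U)$ is the number of cells that it meets. A *vertex* of $M(U)$ is a point with exactly $d+1$ contacts, these being affinely independent. Each vertex is a cell. A *vertex of $I_\lambda(U)$* is a point with $R(x)=\lambda$ whose contacts include $d$ affinely independent points.

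The *$r$-convex hull* $H$ of the points is the complement of the union of all open $r$-balls that contain no $X_i$. The centers of these balls form the set $K$, so $H=I_r(U)$ and $\operatorname{int}H=\{R>r\}$. If $R(x)>r$, the points of $\partial H$ closest to $x$ are
$$x+\bigl(1-r/R(x)\bigr)(v-x),\qquad v\in\Gamma(x).\tag{1}$$
Consequently
$$M(H)=M(U)\cap\{R>r\},\qquad M_\lambda(H)\subset M_\lambda(U),\qquad I_\lambda(H)=I_{r+\lambda}(U).\tag{2}$$

**Remark 1.** The Devroye–Wise estimator is the closure of $U$. The balls are in *general position* if the spheres passing through any given point have linearly independent normals there. In that case $U$ and its closure have the same boundary and the same medial axis. For a sample with a density, general position holds almost surely.

## 2. Worst-case size of the λ-medial axis and the inner parallel body

### 2.1. The upper bound

In this subsection $d\ge2$, and $U$ is a union of $n$ open balls with centers $c_i$ and arbitrary radii $r_i$. Put
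$$\omega(p)=\max_i\,(r_i^2-|p-c_i|^2),$$
so that $K=\{\omega\le0\}$. The regions where the convex polyhedral function $\omega(p)+|p|^2$ is affine form the *power diagram*. A power diagram of $n$ balls, and in particular a Voronoi diagram of $n$ points, has $O(n^m)$ faces [7].

A *corner* of $U$ is a point of $K$ that lies on $d$ of the spheres, with affinely independent centers. Let $V$ be the set of corners. The next lemma is a version of the characterization in [2,6] that does not require general position.

**Lemma 1.** *Let $x\in U$.*

*(i) If $R(x)^2>\omega(x)$, and in particular if $R(x)>\max_i r_i$, then $\Gamma(x)\subset V$.*

*(ii) If $x\in M(U)$, then either $\Gamma(x)\subset V$, or $\Gamma(x)=F\cap\{\omega=0\}$ for a face $F$ of the power diagram.*

**Proof.** Write $R=R(x)$. The function $\psi(p)=\omega(p)+|p-x|^2-R^2$ is a maximum of affine functions with gradients $2(c_i-x)$. On $\partial B(x,R)$ we have $\psi=\omega\ge0$, with equality exactly on $\Gamma(x)$. So the convex set $Z=\{\psi<0\}$ misses this sphere.

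Suppose that $Z$ meets $B^\circ(x,R)$. Then $\overline Z=\{\psi\le0\}$ is a polytope contained in $B(x,R)$, and every contact is a vertex of this polytope. At a contact, therefore, $d$ of the affine functions vanish and have independent gradients. This means that the contact is a corner.

In case (i), $x\in Z$, and we are done. In case (ii), if $Z\neq\emptyset$, the midpoint of two contacts lies in $\overline Z\cap B^\circ(x,R)$, so $Z$ again meets the open ball. If $Z=\emptyset$, then $F=\{\psi=0\}$ is the set of minimizers of ψ. It is a face of the power diagram, and $\Gamma(x)=F\cap\{\omega=0\}$. □

**Proposition 1.** *The medial axis of a union of $n$ open balls in $\mathbb R^d$ has $O(n^{m^2})$ cells. Each inner parallel body of the union has $O(n^{m^2})$ vertices.*

**Proof.** Every corner lies on a face of the power diagram of dimension at most one, and such a face contains at most two corners. Hence $|V|=O(n^m)$.

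A contact set contained in $V$ is the set of nearest sites of a face of the Voronoi diagram of $V$. There are $O(|V|^m)$ such faces. By Lemma 1 there are $O(n^m)$ other contact sets on $M(U)$. Finally, at most two points are at distance λ from $d$ given affinely independent points. □

### 2.2. The lower bound for the λ-medial axis

**Theorem 1.** *Let $d\ge3$ and $m=\lceil d/2\rceil$. There is $c_d>0$ such that, for all $r,\lambda>0$ and all $n\ge n_0(d,\lambda/r)$, there is a non-empty open set of configurations $(X_1,\dots,X_n)$ for which $M_\lambda(H)$ contains at least $c_d\,n^{m^2}$ vertices of $M(U)$.*

*Thus the largest possible size of each of $M(U)$, $M_\lambda(U)$, $M(H)$ and $M_\lambda(H)$ has exact order $n^{m^2}$.*

We will arrange the corners in $m$ rows of about $n^m$ points each, placed like the rows on skew lines that give the classical large Voronoi diagrams (compare [15,16]).

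A tiny cavity bounded by $n$ balls can imitate any polytope with $n$ facets. In odd dimension this gives only $O(n^{m-1})$ corners. We gain the missing factor by placing $n$ cavities along a circle, each sharing all but two of its walls with the others. The idea of reusing nearly coincident balls along a circle comes from [9]. What has to be added is that the resulting corners behave as a single row when seen from far away.

We use the following theorem of Amenta and Ziegler [3]: *for fixed $k\ge2$ and large $n$, there is a $k$-dimensional polytope with at most $n$ facets whose projection on some plane has at least $c\,n^{\lfloor k/2\rfloor}$ vertices, where $c=c(k)>0$.* For $d=3$ we only need the case $k=2$, which is a polygon.

Call a finite system of $C^1$ inequalities *regular* on a compact set $W$ if its solutions in $W$ are interior points of $W$, and the active inequalities at each of them have linearly independent gradients. The *corners* of a regular system in $\mathbb R^d$ are the solutions with $d$ active inequalities. Compactness and the inverse function theorem give:

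**(P)** A sufficiently small $C^1$ perturbation of a regular system is regular. Its corners are in bijection with the original ones, and converge to them as the perturbation tends to zero.

**Lemma 2.** *For large $n$ there is a simple polyhedron $Q\subset\mathbb R^{d-2}\times\mathbb R$, with coordinates $(\xi,t)$, such that:*

*(i) $Q$ is defined by at most $n$ inequalities of the forms $t\ge\ell(\xi)$ and $0\ge\ell(\xi)$, with ℓ affine. On $Q$, ξ is bounded and $t\ge1$.*

*(ii) There are numbers $0<\theta_1<\dots<\theta_N$, with $N\ge c\,n^{m-1}$, such that $\theta_l t-\xi_1$ attains its minimum over $Q$ exactly on a bounded edge on which $t$ is not constant. For every other $\theta>0$, the function $\theta t-\xi_1$ has a unique minimizer on $Q$.*

**Proof.** Take the polytope $Q_0$ of [3] with $k=d-1$, so that $\lfloor k/2\rfloor=m-1$. Small perturbations do not decrease the number of vertices of its projection. We may therefore assume that $Q_0$ is simple and that the projection is injective on every two-dimensional face. Each vertex of the projected polygon then comes from a single vertex of $Q_0$, and each edge from a single edge.

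Choose affine coordinates in which the projection is $(\xi,t)\mapsto(\xi_1,t)$, the origin is a vertex of $Q_0$, and $t>0$ on the rest of $Q_0$. Let $Q$ be the image of $Q_0\setminus\{0\}$ under $(\xi,t)\mapsto(\xi/t,1/t)$. A facet inequality $a\cdot\xi+bt\le e$ has $e\ge0$, and it becomes $a\cdot\xi+b\le et$. So $Q$ is a simple polyhedron of the required form, on which ξ is bounded.

The projection of $Q$ is the epigraph of a convex piecewise affine function on a compact interval. It has all the edges of the original polygon, and all but two are bounded. Adding an affine function of $\xi_1$ to $t$, we make the slopes of the bounded edges positive and $t\ge1$. The $\theta_l$ are the reciprocals of these slopes. □

We now build a model of one row. Use coordinates $(p,s)$, with $p=(u,y)\in\mathbb R^{d-2}\times\mathbb R$ and $s\in\mathbb R$. An inequality is *admissible* if it has one of the three forms
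$$s\ge\ell(p),\qquad s\le|p|^2+\ell(p),\qquad \ell(p)\le0,\tag{3}$$
with ℓ affine. Each admissible inequality will later be replaced by a unit ball.

Fix $\kappa>0$. Choose $\sigma\in(0,1/2)$ with $\sigma\kappa(1+\theta_N)<1$, and put
$$b_{il}=i-\tfrac12\sigma\kappa(1+\theta_l)\in(i-\tfrac12,i),\qquad 1\le i\le n,\ 1\le l\le N.$$
These $nN$ numbers are distinct. Consider the polytope
$$\Pi=\{(\xi,\eta,t):\ (\xi,t)\in Q,\ \ t\le\sigma\eta,\ \ t\le(1-\sigma/2)(T-\eta)\}.$$
We take $T$ so large that the height $t^*$ at which the last two hyperplanes meet exceeds the height $t$ of every vertex of $Q$. Then $t$ is not identically $t^*$ on any face of $Q$, and it follows that the system defining Π is regular.

For small $\tau>0$, let $G_\tau$ be the system
$$(u/\tau^2,\,s/\tau)\in Q,\qquad |u_j|\le1\ \ (1\le j\le d-2),\qquad \tfrac12\le y\le n+\tfrac12,$$
$$s\le|u|^2+(y-\alpha)(y-\beta).\tag{4}$$
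In (4), $(\alpha,\beta)$ runs over the pairs $(i-\sigma,\,i)$ for $1\le i\le n$, and $(i+\tau T,\ i+1-\sigma/2)$ for $0\le i\le n$. This system consists of at most $3n+2d$ admissible inequalities. For $q\in\mathbb R^{d-1}$, whose last coordinate we denote by $b$, put
$$F_q(p,s)=|p|^2-2q\cdot p-\kappa\,(s+u_1/\tau).$$

**Lemma 3.** *There is $\varepsilon_0>0$ with the following property. Given $A>0$, for all small τ the system $G_\tau$ is regular on a box containing all its solutions. It has corners $v_0$, $v_{il}$, $v'_{il}$ such that, for $|q|\le A$:*

*(a) If $|b-b_{il}|\le\varepsilon_0$, then $F_q$ is smaller at $v_{il}$ and at $v'_{il}$ than at every other corner. If $b=0$, then $v_0$ is the only corner minimizing $F_q$.*

*(b) The equation $F_q(v_{il})=F_q(v'_{il})$ is equivalent to $b=b_{il}+e_\tau(q)$, where $e_\tau$ is an affine function that tends to zero as $\tau\to0$.*

**Proof.** Every solution has $|u|=O(\tau^2)$ and $s\ge\tau>|u|^2$. By (4), $y$ avoids all the intervals $[\alpha,\beta]$. Hence $i<y<i+\tau T$ for some $i\in\{1,\dots,n\}$, and then $s=O(\tau)$.

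On the $i$-th piece, substitute
$$u=\tau^2\xi,\qquad y=i+\tau\eta,\qquad s=\tau t.$$
The new variables stay bounded. Only two of the inequalities (4) can be active, and after division by τ they read
$$t\le\sigma\eta+\tau\eta^2+\tau^3|\xi|^2,\qquad t\le(T-\eta)(1-\sigma/2-\tau\eta)+\tau^3|\xi|^2 .$$
By (P), $G_\tau$ is regular, and the rescaled corners of each piece converge to the vertices of Π.

Uniformly for bounded $q$, we have on the $i$-th piece
$$F_q=i^2-2bi+\tau\bigl[\,2(i-b)\eta-\kappa(t+\xi_1)\,\bigr]+O(\tau^2).\tag{5}$$
The leading term is smallest for the index $i$ closest to $b$. If $b<i$, the bracket increases with η. Its minimizers on Π therefore satisfy $\eta=t/\sigma$, and there the bracket equals
$$\kappa(\theta t-\xi_1),\qquad \theta=\frac{2(i-b)}{\sigma\kappa}-1 .$$

For $b=b_{il}$ we get $\theta=\theta_l$. Since $Q\cap\{t\le t^*\}$ contains all the bounded edges of $Q$, Lemma 2 shows that exactly two vertices of Π minimize the bracket, and that their coordinates $\eta,\eta'$ differ. Let $v_{il},v'_{il}$ be the corresponding corners. For $b=0$ we have $i=1$ and $\theta>\theta_N$. The minimizing vertex is then unique, and it gives $v_0$.

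Only finitely many strict inequalities are involved, so (a) follows. By (5), the affine function $q\mapsto(F_q(v_{il})-F_q(v'_{il}))/\tau$ converges to $2(b_{il}-b)(\eta-\eta')$. This gives (b). □

**Proof of Theorem 1.** By scaling, assume $r=1$. Put $L=2+\lambda$ and $\kappa=2L/(1+L)$. We construct a configuration of $O(n)$ balls with at least $(nN)^m$ vertices. We first fix $n$, then a small τ, and finally a small $\delta>0$.

*Step 1. Placing the rows.* Write $\mathbb R^d=E\oplus E'$, where $E$ is spanned by $e_1,\dots,e_m$ and $E'=E^\perp$. Let $k=d-m+1$, so that $k=m$ for odd $d$ and $k=m+1$ for even $d$. Let $\nu_1,\dots,\nu_k\in E'$ be unit vectors forming a regular simplex centered at $0$. The points $a_j=-L\nu_j$ are at mutual distance greater than $2$.

Choose linear isometries $J_j:\mathbb R^{d-1}\to\nu_j^\perp$. For $j\le m$ we require that $J_j$ send the unit vector of the $y$-axis to $e_j$. For $j=m+1$ we require that it send this vector into $E'$. Define
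$$\Phi_j(p,s)=a_j+\delta J_jp+\delta^2w\,\nu_j,\qquad\text{where } w=s+u_1/\tau-|p|^2/2 .$$

*Step 2. Replacing inequalities by unit balls.* In the coordinates $(p,w)$, the three forms in (3) become
$$w\ge w_0-\tfrac12|p-c|^2,\qquad w\le w_0+\tfrac12|p-c|^2,\qquad e\cdot p\le\gamma\quad(|e|=1).$$
To these we attach the unit balls with respective centers
$$a_j+\delta J_jc+(\delta^2w_0-1)\nu_j,\qquad a_j+\delta J_jc+(\delta^2w_0+1)\nu_j,\qquad a_j+(1+\delta\gamma)J_je .$$
The point $\Phi_j(p,s)$ lies outside the corresponding open ball exactly when
$$|p-c|^2\pm2(w-w_0)+\delta^2(w-w_0)^2\ge0\tag{6}$$
in the first two cases, and when $2(\gamma-e\cdot p)+\delta|p-\gamma e|^2+\delta^3w^2\ge0$ in the third. As $\delta\to0$, these inequalities converge in $C^1$ on compact sets to the original ones.

Do this for every inequality of $G_\tau$ and every $j$. Let $K_j$ be the part of $B(a_j,d^{-1/2})$ left uncovered by the $j$-th family of balls.

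We check that $\Phi_j^{-1}(K_j)$ stays bounded as $\delta\to0$. Use the orthonormal frame at $a_j$ given by $J_j$ and $\nu_j$. The family has a center within $O(\delta)$ of each of the $2d$ signed coordinate vectors. So if $a_j+P\in K_j$, every coordinate of $P$ has absolute value at most $|P|^2/2+O(\delta)$. Since $|P|\le d^{-1/2}$, this forces $|P|=O(\delta)$. Thus $p$ is bounded and $\delta^2w=O(\delta)$, and then (6) bounds $w$ on both sides.

By (P), for small δ the set $K_j$ is defined by a regular system. In the chart $\Phi_j$, its corners converge to those of $G_\tau$.

*Step 3. Filling the rest.* Let $Y=B(0,L+1)\setminus\bigcup_jB^\circ(a_j,d^{-1/2})$. Each $P\in Y$ lies in an open unit ball whose closure contains no $a_j$.

This is clear if $P$ is at distance greater than $1$ from all the $a_j$. If $|P-a_j|\le1$, take a point $c$ with $|c-a_j|=1$ and $|c-P|<1$ that is not the midpoint of two of the $a_i$. As $|a_i-a_j|\ge2$, we have $|c-a_i|>1$ for $i\ne j$. Moving $c$ slightly away from $a_j$ gives the required center.

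Cover the compact set $Y$ by finitely many such balls, chosen in terms of $d$ and $L$ only. They miss a fixed neighborhood of each $a_j$. Moreover, the $j$-th family lies in $B(a_j,2+o(1))$, so it misses $K_i$ for $i\ne j$. For the union $U$ of all the balls we obtain
$$K\cap B(0,L+1)=K_1\cup\dots\cup K_k,\tag{7}$$
and the corners of $U$ in this ball are those of the $K_j$.

*Step 4. Counting vertices.* Write $z=\delta(1+L)q+\delta^2\zeta$, with $q\in E$ and $\zeta\in E'$. Expanding the square and using $q\cdot\nu_j=0$, we get
$$\frac{|z-\Phi_j(p,s)|^2-|z|^2-L^2}{\delta^2(1+L)}=F_{J_j^*q}(p,s)+\kappa\,\nu_j\cdot\zeta+O(\delta).\tag{8}$$
The left side is affine in $(q,\zeta)$, and the error is uniform on bounded sets. The last coordinate of $J_j^*q$ is $q_j$ for $j\le m$, and is $0$ for $j=m+1$.

For each $j\le m$ choose a pair $(i_j,l_j)$, and select the two corners of $K_j$ corresponding to $v_{i_jl_j}$ and $v'_{i_jl_j}$. If $d$ is even, also select the corner of $K_{m+1}$ corresponding to $v_0$. We have selected $m+k=d+1$ corners.

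By (8), the condition that $z$ be equidistant from them is a system of $d$ affine equations in $(q,\zeta)$, and this system has a limit as $\delta\to0$. By Lemma 3(b), $m$ of the limiting equations are
$$q_j=b_{i_jl_j}+e_{\tau,j}(J_j^*q),\qquad j=1,\dots,m .$$
For small τ they have a unique solution $q$, close to $(b_{i_jl_j})_{j\le m}$. The other $k-1$ equations then determine ζ, because the $\nu_j$ are affinely independent. At this solution, Lemma 3(a) shows that the right side of (8), without its error term, is strictly larger at every unselected corner.

These properties persist for small δ. The selected corners are thus affinely independent, their circumcenter $z$ is $O(\delta)$, and all other corners are strictly farther from $z$. By (7), $R(z)=L+o(1)>1$. Lemma 1(i) now shows that $\Gamma(z)$ is exactly the selected set, so $z$ is a vertex.

There is a contact of $z$ near every $a_j$, and the smallest ball containing the $a_j$ has radius $L$. By (1), the smallest ball containing the closest points to $z$ on $\partial H$ has radius $L-1+o(1)>\lambda$. Hence $z\in M_\lambda(H)$.

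Different choices of the pairs give different values of $q$. We have found $(nN)^m\ge c\,n^{m^2}$ vertices, using at most $k(3n+2d)$ balls besides those of Step 3. Renaming $n$ and adding distant points gives the stated bound.

Finally, the system formed by all the balls is regular on $B(0,L+1)$. By (P) and Lemma 1(i), all these vertices survive small displacements of the centers. The last assertion of the theorem follows from (2) and Proposition 1. □

**Remark 2.** Near each vertex constructed above, the medial axis coincides with the union of the walls of the Voronoi diagram of $d+1$ affinely independent points. These vertices are therefore true singular points, and the lower bound does not depend on how the axis is divided into cells. Since the configurations form an open set, they include some in general position. So the result applies to the Devroye–Wise estimator as defined with closed balls.

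### 2.3. The inner parallel body in three dimensions

**Theorem 2.** *Let $d=3$ and $\lambda\ge r>0$. For all large $n$ there are $n$ points for which $I_\lambda(U)$ has at least $c\,n^3$ vertices, where $c>0$ is absolute. By (2), this covers the $r$-convex hull ($\lambda=r$) and any prescribed inner parallel body of it ($\lambda>r$).*

**Proof.** Let $r=1$. We repeat the construction with $L=\lambda$; now $k=m=2$ and $\nu_2=-\nu_1$. We keep the first row and change the second so that $R$ oscillates around $L$.

Put
$$M=2(1+L),\qquad a=\frac{2L+1}{4L},\qquad B=(2+L)n^2,\qquad s_0=\frac{2(B+1)}\kappa,$$
and let $y_i=iD$ for $1\le i\le n$, where $D^2=16M(B+1)$. For $\iota>0$, the second row is given by the admissible inequalities $|u|\le\iota$, $\ y_1-\iota\le y\le y_n+\iota$, and
$$-a(y-y_i)(y-y_{i+1})-\iota\ \le\ s-ay^2-s_0\ \le\ u^2+(1-a)(y-y_i)(y-y_{i+1})+\iota$$
for $1\le i<n$.

When $\iota=0$, the solutions are exactly the $n$ points $(0,y_i,ay_i^2+s_0)$. When $\iota>0$, these points satisfy all the inequalities strictly. We choose τ, then ι, then δ, each sufficiently small. In its chart, $K_2$ then contains these points and lies arbitrarily close to them. Since $1-\kappa a=1/M$, the minimum of $F_q$ over the $n$ points is
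$$-Mb^2+M^{-1}\min_i|Mb-y_i|^2-\kappa s_0 .\tag{9}$$

Assume first that $L>1$. Then $|a_1-a_2|>2$ and (7) holds. Fix one of the $nN$ pairs of corners $v,v'$ of $K_1$ given by Lemma 3. We look for points $z$ equidistant from $v$, $v'$ and $K_2$, with $y_1\le Mq_2\le y_n$.

On the bisector of $v$ and $v'$, the coordinate $q_1$ is an affine function of $(q_2,\zeta)$. It is close to the corresponding $b_{il}$, and its ζ-coefficient tends to zero with δ. Normalize squared distances as in (8). The difference between the squared distances to $v$ and to $K_2$ is then $2\kappa\,\nu_1\cdot\zeta$, plus a bounded function whose Lipschitz constant in ζ tends to zero with δ. So for each $q_2$ it vanishes at exactly one ζ in a large fixed interval. This defines a continuous curve $z(q_2)$.

Let ϱ be the common distance along this curve. Averaging (8) over $j=1,2$ and using (9), we get
$$\frac{\varrho^2-L^2}{\delta^2(1+L)}=\Bigl[(1+L)q_1^2+\tfrac12F_{J_1^*q}(v_{il})\Bigr]+\frac{\min_j|Mq_2-y_j|^2}{2M}-(B+1)+o(1).$$
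By (5), the bracket has absolute value at most $B$. The right side is therefore negative when $Mq_2$ is one of the $y_j$, and positive halfway between consecutive ones. So $\varrho=L$ at no fewer than $2(n-1)$ points of the curve.

By Lemmas 1(i) and 3(a), $R=\varrho$ along the curve. Each of these points thus has three distinct contacts. As they lie on a sphere, they are affinely independent. Different pairs $v,v'$ give disjoint ranges of $q_1$, so we obtain $2(n-1)nN\ge c\,n^3$ vertices of $I_L(U)$.

When $L=1$, the covering of $Y$ in Step 3 is unchanged, but the balls of the second type in (3) have centers $\delta J_jc+\delta^2w_0\nu_j$ near the origin. Two points must be checked again. For these balls, ℓ depends only on $y$, and its coefficients are bounded independently of τ. Hence
$$|c|\ge1/\tau,\qquad w_0=\ell(0)-|c|^2/2.$$

First, a point of the opposite row has $\nu_j$-coordinate $1-\delta^2w'$, with $w'$ bounded independently of τ. Its distance from such a center is at least $1-\delta^2(w'+w_0)$, which exceeds $1$ when τ is small. So (7) still holds.

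Second, along the curves (8) gives $R(z)^2\ge1-C\delta^2$, with $C$ independent of τ. Every center is at distance at least $\delta/(2\tau)$ from $z$, so $\omega(z)\le1-\delta^2/(4\tau^2)$. Thus $R(z)^2>\omega(z)$ for small τ, and Lemma 1(i) still applies. □

**Remark 3.** Unlike Theorem 1, this result does not match the upper bound of Proposition 1. We do not know where between $n^3$ and $n^4$ the worst case for the three-dimensional $r$-convex hull lies.

## 3. Applications to estimation: random samples

Let $C\subset\mathbb R^d$, $d\ge2$, be compact and non-empty. We assume the usual two-sided rolling condition:

**(R)** There is $r_0>0$ such that each $z\in\partial C$ has a unit vector $\nu(z)$ with $B(z-r_0\nu(z),r_0)\subset C$ and $B^\circ(z+r_0\nu(z),r_0)\cap C=\emptyset$.

We use its standard consequences; see [20]. The boundary $\partial C$ is a $C^1$ hypersurface with Lipschitz normal ν, and $C$ is a union of balls of radius $r_0$. Write $\rho(v)=d(v,C)$. Every $v$ with $0<\rho(v)<r_0$ has a unique projection $\pi(v)$ on $C$, and $v=\pi(v)+\rho(v)\nu(\pi(v))$.

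**Theorem 3.** *Let $C$ satisfy (R). Let $X_1,X_2,\dots$ be independent, with a common distribution μ on $C$ whose density is bounded above and away from zero. There are constants $A_0=A_0(C,\mu)$ and $\gamma=\gamma(d)$ such that, if $r=r_n$ satisfies*
$$A_0(\log n/n)^{1/d}\le r\le r_0/2,$$
*then the following statements hold almost surely for all large $n$.*

*(a) The size of $M(U)$, divided by $(n/r)^{(d-1)/(d+1)}$, lies between $(\log n)^{-\gamma}$ and $(\log n)^{\gamma}$.*

*(b) Fix $\lambda>0$ and put $N_n=(n\,r^{(d-1)/2})^{(d-1)/(d+1)}$. The sizes of $M_\lambda(U)$ and $M_\lambda(H)$ are at most $N_n(\log n)^\gamma$. If some point of $C$ has exactly two closest points on $\partial C$, and these are more than $2\lambda$ apart, then both sizes are at least $N_n(\log n)^{-\gamma}$.*

The scale $h$ used below is the one found in [19] for the error of the $r$-convex hull. Step 2 is in the spirit of the witness and collector method of [13]. The sets $E_x$ in Step 4 play the role of the Macbeath regions in [8].

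**Proof.** The auxiliary notation of Section 2.2 is no longer in force. Put $\ell=\log n$, and define $h,w,t$ by
$$n\,r^{(d-1)/2}h^{(d+1)/2}=A\ell,\qquad w=\sqrt{rh},\qquad t=h/\ell .$$
The constant $A\ge1$ is chosen in Step 2, and $A_0$ is then taken so large that $h\le r/200$. Note that $nhw^{d-1}=A\ell$, that $h\to0$, and that $h\ge1/n$ for large $n$. The constants implicit in $\lesssim$ do not depend on $n$ or $r$. The exponents in $\ell^{O(1)}$ depend only on $d$.

*Step 1. A partition of the boundary layer.* Let $|\rho(v)-r|\le2h$ and $c\in C$. By the outer ball in (R),
$$|c-v|^2=|c-\pi|^2-2\rho\,(c-\pi)\cdot\nu+\rho^2\ \ge\ \rho^2+\tfrac13|c-\pi|^2,\tag{10}$$
where $\pi,\rho,\nu$ refer to $v$. Hence
$$C\cap B(v,r+2h)\subset B(\pi(v),5w).\tag{11}$$
Any sphere has area $\lesssim w^{d-1}$ inside a ball of radius $5w$. Therefore
$$\mu\{c:\ r-a\le|c-v|\le r+a\}\lesssim a\,w^{d-1},\qquad 0\le a\le2h.\tag{12}$$

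Partition $\partial C$ according to the nearest point in a maximal $(w/\ell)$-separated subset. Partition $[r-h,r]$ into $\lceil\ell\rceil$ equal intervals. Through the coordinates $(\pi,\rho)$, this divides the layer $S=\{r-h\le\rho\le r\}$ into at most $w^{-(d-1)}\ell^{O(1)}$ *boxes*. Choose a point $v_W$ in each box $W$. Let $W^+$ be the closed $t$-neighborhood of $W$, and put $N_W=C\cap B(v_W,r+2h)$.

Let $v,v'$ be in the same box, and let $c\in C\cap B(v,r+2h)$. Compare the identity in (10) for $v$ and for $v'$, using (11), the Lipschitz property of ν, and the bound $|(\pi'-\pi)\cdot\nu|\lesssim|\pi'-\pi|^2$. The two squared distances differ by $O(w^2/\ell)=O(rt)$, so the distances differ by $O(t)$. Thus, for a constant $a_1$ and all $v\in W^+$,
$$C\cap B^\circ(v_W,r-a_1t)\subset C\cap B^\circ(v,r)\subset B^\circ(v_W,r+a_1t).\tag{13}$$
By (12), the μ-measures of the three sets in (13) differ by $O(1/n)$.

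By (11), each $N_W$ meets at most $\ell^{O(1)}$ of the others. So we can color the boxes with $J\le\ell^{O(1)}$ colors in such a way that boxes of the same color have disjoint sets $N_W$.

*Step 2. Three probable events.* We show that, almost surely for large $n$:

- **(E1)** $K\subset\{\rho>r-h\}$. In particular, $\partial U\subset S$.
- **(E2)** Each $N_W$ contains at most $\ell^2$ sample points. In particular, each box contains at most $2\ell^{2d}$ corners.
- **(E3)** Whenever $R(x)\ge r/2$, the ball $B(x,R(x)+t/4)$ contains at most $\ell^{O(1)}$ corners.

It suffices to prove that these events fail with probability $O(n^{-3})$ for a Poisson process of intensity $n\mu$. Indeed, conditioning on having $n$ points costs a factor $O(\sqrt n)$, and the Borel–Cantelli lemma then applies.

For (E1), take an $(h/4)$-net of $\{\rho\le r-h\}$ with $O(n^d)$ points. The ball of radius $r-h/2$ about a net point overlaps some $r_0$-ball contained in $C$ to a depth of at least $h/2$. Its μ-measure is therefore at least $c\,hw^{d-1}$, with $c$ independent of $A$. It is empty with probability at most $n^{-cA}$. If none of these balls is empty then (E1) holds, so it suffices to take $A$ large.

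For (E2), note that $n\mu(N_W)\lesssim\ell$ by (12), and use the Poisson tail bound.

For (E3), put $p_W=P(v_W\in K)$. By (13),
$$P(W\cap K\ne\emptyset)\lesssim p_W,\qquad P(v\in K)\gtrsim p_W\quad\text{for } v\in W^+ .$$
These events depend only on the sample points in $N_W$. Fix a closed ball $B$ of radius greater than $t$, and let $B^-$ be the concentric ball whose radius is smaller by $t$. Let Σ be the sum of $p_W$ over the boxes that meet $B$. There are two cases.

If $\Sigma\ge J\ell^2$, the boxes of some color contribute at least $\ell^2$ to Σ. For each of them choose a point of $W^+\cap B^-$. These points belong to $K$ independently. Hence $B^-$ misses $K$ with probability at most $e^{-c\ell^2}$.

If $\Sigma<J\ell^2$, apply the Chernoff bound to each color. Except with probability $Je^{-\ell^2}$, at most $J^2\ell^3$ boxes meet both $B$ and $K$.

Apply this to all balls whose center lies in a $(t/8)$-net of $\{\rho\le r\}$ and whose radius is a multiple of $t/8$ not exceeding $\operatorname{diam}C+r_0$. There are polynomially many such balls. If $R(x)\ge r/2$, one of them satisfies
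$$B\supset B(x,R(x)+t/4),\qquad B^-\subset B^\circ(x,R(x)).$$
As $B^-$ misses $K$, this ball falls under the second case, outside the exceptional events. Together with (E1) and (E2), this proves (E3).

From now on we assume (E1)–(E3) and general position.

*Step 3. Preliminary reductions.* We first show that $R\ge r/2$ on $M(U)$. Let $v\ne v'$ be contacts of $x$, and let $c_i$ be the centers of the spheres through $v$. Then
$$x-v=\sum_i\alpha_i(c_i-v),\qquad\alpha_i\ge0 .$$
Otherwise, Farkas' lemma would give a vector $e$ with $e\cdot(c_i-v)\le0$ for all $i$ and $e\cdot(x-v)>0$. A small step from $v$ in the direction $e$ would stay in $K$ and approach $x$.

Since $v'\in K$ and $v'$ is a contact,
$$2(v'-v)\cdot(c_i-v)\le|v'-v|^2=2(v'-v)\cdot(x-v).$$
Hence $\sum_i\alpha_i\ge1$. By (11), $(v-c_i)\cdot\nu(\pi(v))\ge r-h-5w\ge r/2$. So $R(x)=|v-x|\ge r/2$.

Next consider the cells with $\Gamma\not\subset V$. By Lemma 1, they lie in $\{R\le r\}$, and their contact set is the intersection of $K$ with some of the spheres. By general position, at most $d$ spheres are involved, and their centers lie in a single $N_W$. By (E2), there are at most $(rh)^{-(d-1)/2}\ell^{O(1)}$ such cells.

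*Step 4. A packing argument.* Let $R_0\ge r/2$. We claim that the number of cells with $\Gamma\subset V$ that meet $\{R_0\le R\le2R_0\}$ is at most
$$(R_0h)^{-(d-1)/2}\,\ell^{O(1)}.\tag{14}$$
Summing over dyadic values of $R_0$ and using Step 3 then gives the upper bound in (a). It also gives the upper bound in (b), since $R\ge\lambda$ on $M_\lambda(U)$.

In each of these cells choose a point $x$ with $R=R(x)\in[R_0,2R_0]$. Choose also *base points* $b_0,\dots,b_d\in\Gamma(x)$, not necessarily distinct, that span the affine hull of $\Gamma(x)$. They determine the cell, because $\Gamma(x)$ is the intersection of $K$ with their circumsphere in that affine hull. Put
$$g_x(p)=|p-x|^2-R^2 .$$
This function is non-negative on $K$ and vanishes at the base points.

Let $r_1=r_0-r$ and $o=\pi(b_0)+r_0\nu(\pi(b_0))$. The ball $O=B(o,r_1)$ lies in $K_0=\{\rho\ge r\}\subset K$, and $|b_0-o|\le r_1+h$. Consequently
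$$R+r_1\le|x-o|\le R+r_1+h.\tag{15}$$

Put $e=(o-x)/|o-x|$. Let $D_x$ be the $(d-1)$-dimensional disc orthogonal to $e$, with center $x+(R+2h)e$ and radius $a_2\sqrt{Rh}$. Here $a_2\le1$ is a positive constant with $a_2^2R\le r_1$; it exists because $R$ is bounded. By (15), $D_x\subset O$. Also, $g_x\le9Rh$ on $D_x$.

Let $T_x$ be the convex hull of $D_x$ and the base points, and let
$$\Delta=\max_i\,\bigl(R+2h-(b_i-x)\cdot e\bigr)\ge2h .$$
The set $T_x$ contains a cone of height Δ over $D_x$, so its volume is $\gtrsim\Delta\,(Rh)^{(d-1)/2}$. Moreover,
$$|b_i-o|^2=(|x-o|-R)^2+2|x-o|\bigl(R-(b_i-x)\cdot e\bigr)\le r_1^2+O(\Delta).$$
As the distance to $O$ is a convex function, $d(p,K_0)\lesssim\Delta$ for all $p\in T_x$.

All the sets $T_x$ lie in $\Omega=\{\rho\le r+5h\}$, because $T_x\subset B(x,R+5h)$. On Ω consider the measure
$$\Lambda(dp)=\frac{dp}{h+d(p,K_0)} .$$
The set $\{p\in\Omega:d(p,K_0)\le a\}$ lies between the levels $r-a$ and $r+5h$ of the signed distance to $\partial C$. Its volume is thus $\lesssim a+h$, and it follows that $\Lambda(\Omega)\lesssim\ell$.

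Let $\bar b$ be the average of the base points, put $\varepsilon=1/(108(d+1)\ell)$, and define
$$E_x=(1-\varepsilon)\bar b+\varepsilon T_x\subset T_x .$$
The preceding estimates give
$$\Lambda(E_x)\gtrsim\varepsilon^d(R_0h)^{(d-1)/2}.\tag{16}$$

It remains to bound the overlap of the sets $E_x$. Each $p\in E_x$ is the barycenter of a probability measure $\alpha_x$ on $K$ which gives mass at least $1/(2d+2)$ to every base point of $x$ and satisfies $\int g_x\,d\alpha_x\le9\varepsilon R(x)h$.

Suppose that $p\in E_x\cap E_y$. The function $g_x-g_y$ is affine, so it has the same integral against $\alpha_x$ and $\alpha_y$. Since $g_y\ge0$ on $K$,
$$\int g_x\,d\alpha_y\le\int g_x\,d\alpha_x+\int g_y\,d\alpha_y\le27\,\varepsilon R(x)h .$$
As $g_x\ge0$ on $K$, every base point $b$ of $y$ satisfies $g_x(b)\le R(x)t/2$. Hence $b\in B(x,R(x)+t/4)$.

By (E3), there are only $\ell^{O(1)}$ possibilities for the base points of $y$. So no point of Ω lies in more than $\ell^{O(1)}$ of the sets $E_x$. Combining this with (16) and $\Lambda(\Omega)\lesssim\ell$ proves (14).

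*Step 5. The lower bound in (a).* By (E1), for each $z\in\partial C$ the segment from $z+(r-h)\nu(z)$ to $z+r\nu(z)$ meets $\partial U$. A meeting point lies on the sphere about some $X_i$, and $|X_i-z|\le5w$ by (11).

By general position, an open piece of this sphere lies in $K$. So $X_i\in M(U)$, and different such $X_i$ lie in different cells. The balls of radius $5w$ about these points cover $\partial C$, so there are $\gtrsim w^{-(d-1)}$ of them.

*Step 6. The lower bound in (b).* Let $x_0$ be the point in the hypothesis, with closest boundary points $z_1,z_2$. For $x\in C$, (R) and (E1) give
$$d(x,\partial C)+r-h\le R(x)\le d(x,\partial C)+r .$$
Let $x$ be near $x_0$ and let $v\in\Gamma(x)$. The segment $[x,v]$ crosses $\partial C$ at a point $z$ with $r-h\le|v-z|\le r$ and $|x-z|\le d(x,\partial C)+h$. The corresponding point (1) of $\partial H$ is within $h$ of $z$.

Fix small balls about $z_1$ and $z_2$, at distance greater than $2\lambda$ from each other. For $x$ in a fixed neighborhood of $x_0$ and $n$ large, every closest point to $x$ on $\partial H$ lies in one of these balls. We say accordingly that it has type 1 or type 2.

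Let $e=(z_1-z_2)/|z_1-z_2|$ and fix a small $a>0$. The point $x_0+ae$ is closer to $z_1$, by a fixed margin, than to any point of $\partial C$ near $z_2$. So only type 1 occurs in a fixed neighborhood of $x_0+ae$. Likewise, only type 2 occurs near $x_0-ae$.

By connectedness, every segment obtained by a sufficiently small translation of $[x_0-ae,\,x_0+ae]$ contains a point where both types occur. Such points form a set $Z\subset M_\lambda(H)$, whose projection along $e$ contains a fixed $(d-1)$-dimensional disc.

Let $x,x'\in Z$ lie in the same cell. They share two contacts $v,v'$ with $|v-v'|\ge2\lambda$. Put $e_x=(v-x)/R(x)$ and $\nu=\nu(\pi(v))$, and define $o$ as in Step 4 with $v$ in place of $b_0$. Then
$$|x-o|^2=(R(x)+|v-o|)^2-R(x)\,|v-o|\,|e_x-\nu|^2 .$$
By (15) and $R(x)\ge\lambda$, this gives $|e_x-\nu|\lesssim\sqrt h$. The same holds for $x'$.

The identity $|v-v'|^2=2R(x)\,e_x\cdot(v-v')$ now gives $|R(x)-R(x')|\lesssim\sqrt h$, and hence $|x-x'|\lesssim\sqrt h$. Therefore $Z$ meets $\gtrsim h^{-(d-1)/2}$ cells. □

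**Remark 4.** In the plane, and under its last hypothesis, Theorem 3(b) gives about $n^{1/3}$ pieces for the λ-medial axis of the $r$-convex hull with fixed $r$. It gives only about $n^{1/4}$ for the Devroye–Wise estimator with the smallest admissible radius. This is in line with the experiments in [12, Section 3.4], where the second estimator produced the smoother pictures.

## 4. Computational issues

Let $\mathrm{Vor}_0(V)$ be the set of points having at least two nearest corners. By Lemma 1(i) and (2), in every dimension
$$M(H)=\mathrm{Vor}_0(V)\cap\operatorname{int}H,\qquad I_\lambda(H)=\operatorname{int}H\setminus\bigcup_{v\in V}B^\circ(v,r+\lambda).$$
These are the formulas behind Algorithms 1 and 4 of [12], which are therefore not special to the plane.

The medial axis algorithms of [2,12] construct the Voronoi diagram of $V$ and then discard part of it. For $d\ge3$ this diagram can be built with $O(n^{m^2})$ arithmetic operations, by two applications of the convex hull algorithm of [11]. Theorem 1 shows that, in the worst case, building the whole diagram loses only a constant factor. Any algorithm that lists the vertices of the exact λ-medial axis needs order $n^{m^2}$ steps on some inputs: $n^4$ in dimensions three and four, and $n^9$ in dimensions five and six.

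Under the assumptions of Theorem 3 this obstruction disappears, since the output then has size at most $n^{(d-1)/d}$ up to logarithmic factors. That theorem bounds the medial axis only, and says nothing about the discarded part of the Voronoi diagram. We leave open the design of an algorithm whose running time on such samples is nearly linear in every dimension.
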